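# Reset-induced periodic orbits of linear mechanical systems with several degrees of freedom: conditions for global attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a damped linear mechanical system with $n$ degrees of freedom whose rest configuration is switched between two values when a linear output vanishes. For one underdamped mass, Bisoffi, Forni, Da Lio and Zaccarian proved that a periodic orbit attracts all nonzero states. For arbitrary $n$, we give explicit inequalities on the response to one reset under which a unique, locally exponentially stable periodic orbit attracts every solution that keeps jumping. It attracts all nonzero states if, in addition, the flow is observable and has no real eigenvalue. For classically damped systems with underdamped, widely separated modes, switched at zero actuator load, we find the sharp threshold on the modal energy shares below which the first-mode orbit is the only one. The equality case is left open. Finally, some linear output yields a stable periodic orbit attracting all nonzero states if and only if all eigenvalues are nonreal and geometrically simple.

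## I. Introduction

Trajectories of a planar vector field are ordered, and this order underlies many global results on oscillations. It is also the basis of the study of reset-induced oscillations by Bisoffi, Forni, Da Lio and Zaccarian [1]. Motivated by the controllers for compliant robots in [3], they considered a mass on a spring whose rest position is moved each time the spring is unloaded. For an underdamped mass, their main theorem gives a unique periodic orbit, asymptotically stable with basin $\mathbb R^2\setminus\{0\}$. They proposed $n$-dimensional linear mechanical systems as the next problem.

The closest later results still concern one degree of freedom. Nonlinear mechanical systems are treated in [2], and a linearized pendulum with velocity impulses in [5]. For multi-body systems, the simulations and experiments in [4] indicate that the damping of the unwanted modes is decisive.

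This paper addresses the $n$-dimensional problem with a single two-valued actuator.

- Theorem 2 extends the main theorem of [1] to every $n$ under explicit inequalities (Assumption 1), observability and the absence of real eigenvalues. The inequalities do not involve $n$ and do not require classical damping. They allow a lightly damped main mode and strongly excited higher modes. All hypotheses hold automatically in the setting of [1].
- Theorem 3 concerns the law of [1] for classically damped systems with underdamped, widely separated modes. It gives a sharp threshold for the planar conclusion to hold at the first mode. Separation alone is not enough, since $n$ periodic orbits can coexist.
- Theorem 4 characterizes the systems for which some switching hyperplane restores the planar conclusion.

The closed loop is a relay system with hysteresis. The equation for its symmetric periodic orbits is classical [6], and so is their local analysis by a return map [7]. Global stability of relay oscillations in higher dimension has been obtained from a step-response template modeled on a second-order nonminimum phase plant [8], from linear matrix inequalities solved for each given plant [9], and from contraction arguments [10]. The idea of comparing a step response with a second-order one is due to Megretski [8]. Our reference is an underdamped oscillator, and our rest points lie exactly on the switching hyperplane.

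The proof does not use the planar order. We write the output as an alternating sum of responses to past resets and use it to exclude fast switching. A small-gain argument on the times between jumps then gives convergence.

Section II sets up the model. Sections III and IV treat existence and stability of the orbit. Section V contains Theorems 3 and 4, Section VI gives examples, and Section VII lists open questions. The lemmas and Theorem 3 are proved in the Appendix.

## II. System description

Let $M,C,K$ be symmetric positive definite $n\times n$ matrices, let $w\in\mathbb R^n\setminus\{0\}$ and $\hat\theta>0$, and consider
$$M\ddot q+C\dot q+K(q-w\theta)=0,\qquad \theta=-\sigma\hat\theta/2,\quad \sigma\in\{-1,1\}.$$
Set
$$x=\begin{bmatrix}q-w\theta\\ \dot q\end{bmatrix},\qquad A=\begin{bmatrix}0&I\\-M^{-1}K&-M^{-1}C\end{bmatrix},\qquad b=\hat\theta\begin{bmatrix}w\\0\end{bmatrix}.$$
The matrix $A$ is Hurwitz. A reset law is specified by a vector $c\in\mathbb R^{2n}$ with $c^\top b=1$. In the formalism of [11], the closed loop is
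$$\begin{aligned}\dot x&=Ax,&\dot\sigma&=0,&&(x,\sigma)\in\mathcal C:=\{\sigma c^\top x\ge0\},\\ x^+&=x-\sigma b,&\sigma^+&=-\sigma,&&(x,\sigma)\in\mathcal D:=\{c^\top x=0\}.\end{aligned}\tag{1}$$
A logic variable $\sigma$ is used in the same way in [5]. The natural extension of the law in [1] is the *zero-load law*
$$c^\top x=\frac{w^\top K(q-w\theta)}{\hat\theta\,w^\top Kw}.\tag{2}$$
It switches when the elastic force on the actuator vanishes, and each jump injects the energy $\frac12\hat\theta^2w^\top Kw$.

With $z=\sigma x$ and output $y=c^\top z$, system (1) becomes
$$\dot z=Az\quad(y\ge0),\qquad z^+=b-z\quad(y=0).\tag{3}$$
Maximal solutions are complete, and "solution" will mean maximal solution. Solutions need not be unique, and our statements cover all of them. Each is bounded, because $\theta$ is a bounded input to a stable linear system. We call the time between consecutive jumps a *gap*. During a gap $y$ moves from $1$ to $0$ with bounded slope, so the gaps of each solution have a positive lower bound.

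**Remark 1.** For $n=1$, law (2) gives $c^\top x=x_1/\hat\theta$. Each solution of the system in [1] with $x(0,0)\ne0$ solves (1), with $\sigma=\operatorname{sign}x_1$ when $x_1\neq0$ and $\sigma=-\operatorname{sign}x_2$ when $x_1=0$.

## III. Hybrid periodic orbits

**Definition 1.** A *periodic orbit* is the image of a hybrid periodic trajectory of (1), in the sense of [1, Def. 1], that is not a single point. It is *global* if it is asymptotically stable and attracts every solution with $x(0,0)\neq0$.

A periodic orbit involves jumps, since $A$ is Hurwitz. It avoids $x=0$, since $y=1$ after a jump.

Our hypothesis compares the response to one reset,
$$r(t):=c^\top e^{At}b,$$
with that of the oscillator
$$\ddot\xi+2\zeta\dot\xi+\xi=0,\qquad 0<\zeta<1.\tag{4}$$
Put $\nu=\sqrt{1-\zeta^2}$, $L=\pi/\nu$ and $\kappa=e^{-\zeta L}$. Thus $L$ is the half period and $\kappa$ is the overshoot. Let $\varphi$ solve (4) with $\varphi(0)=1$, $\dot\varphi(0)=0$, and let $g=-\dot\varphi=\nu^{-1}e^{-\zeta t}\sin\nu t$. We write $[u]_+=\max\{u,0\}$ and use the following elementary facts.

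- Every solution of (4) satisfies $\xi(t+L)=-\kappa\xi(t)$. If $\xi\not\equiv0$, the zeros of $\dot\xi$ are simple and spaced by $L$.
- We have $\varphi^2+g^2\le1$, $\varphi\ge-\kappa$ and $\int_0^\infty[\dot\varphi]_+=\kappa/(1-\kappa)$.
- We have $g>0$ on $(0,L)$. Also $\dot g>0$ on $[0,1]$, since its first zero is $\arccos(\zeta)/\nu>1$.
- We have $\varphi(t)\ge\cos t$ on $[0,\pi]$, since $\ddot\varphi+\varphi=2\zeta g\ge0$ there.

Let $f$ be $C^1$, with $f$ and $\dot f$ decaying exponentially. Let $s\le s_0<s_1<\cdots$ be a finite sequence, or an infinite one with increments bounded away from zero. Then
$$\sum_k(-1)^kf(s_k)\ge-\int_s^\infty[\dot f]_+,\qquad\Big|\sum_k(-1)^kf(s_k)\Big|\le\int_s^\infty|\dot f|.\tag{5}$$
Indeed, the sum is the integral of $-\dot f$ over $[s_0,s_1]\cup[s_2,s_3]\cup\cdots$, where an unpaired last point gives an unbounded interval. For such $f$, define
$$\Psi_f(s):=f(s)-\int_s^\infty[\dot f(t)-\dot f(t+s)]_+\,dt.$$

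**Assumption 1.** In a suitable unit of time, there are $a>0$, $\zeta\in(0,1)$ and $\tau\in[0,1]$ such that, with $\rho:=r/a-\varphi$,
$$H:=\sum_{k\ge1}k\sup_{t\ge k}|\dot\rho(t)|<\epsilon:=\frac{\kappa^2}{20},\tag{6a}$$
$$N(s):=\int_s^\infty[\dot\rho]_+<\frac{\cos s}{1+\cos s}\qquad\text{for }\tau\le s\le1,\tag{6b}$$
$$\Psi_r(s)>0\qquad\text{for }0<s\le\tau.\tag{6c}$$

Only the tail of $\rho$ has to be small, and the allowance in (6a) tends to $1/20$ as $\zeta\to0$. Conditions (6b) and (6c) exclude fast switching. The latter is void if $\tau=0$. Note that $\int_1^\infty|\dot\rho|\le H$.

For $T>0$ set
$$z_T(s)=\sum_{k\ge0}(-1)^ke^{A(s+kT)}b,\qquad y_T=c^\top z_T.$$
Since $z_T(0)=b-z_T(T)$, this arc defines a periodic orbit with constant gap $T$ whenever
$$y_T(T)=0\quad\text{and}\quad y_T\ge0\text{ on }[0,T].\tag{7}$$
The corresponding sum for (4) is $\chi(s,T)=\sum_{k\ge0}(-1)^k\varphi(s+kT)$. Dots on $\chi$ denote derivatives in $s$.

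**Lemma 1.** The function $\chi$ extends smoothly to $T=0$, with $\chi(0,0)=1/2$. Moreover,
$$\chi(0,T)+\chi(T,T)=1,\qquad\chi(L,L)=-\frac{\kappa}{1-\kappa}.$$
For $0<T<L$, we have $\dot\chi(0,T)=-\dot\chi(T,T)>0$, and $\chi(s,T)>\chi(T,T)$ for $0\le s<T$.

The remainder $\rho$ displaces the levels at which the oscillator is reset. The next lemma measures the effect. Let $\bar v=\kappa/\sqrt{1-\kappa^2}$ and
$$\Omega=\{(v,d,d'):\ v>0.85\,\bar v,\ |d|<\epsilon,\ |d'|<\epsilon\}.$$

**Lemma 2.** (i) For $(v,d,d')\in\Omega$, the function $\xi=(1+d)\varphi+vg$ equals $-d'$ at exactly one time $\Theta\in[0,L]$, and $W:=-\dot\xi(\Theta)\ge0.8\,\bar v$. The maps $\Theta$ and $W$ are smooth on $\Omega$, and their partial derivatives satisfy
$$|W_v|\le\gamma_0<1,\qquad|W_d|+|W_{d'}|\le\gamma_1,\qquad|\Theta_v|,|\Theta_d|,|\Theta_{d'}|\le\gamma_2,$$
with constants such that
$$G:=\gamma_2\Big(2+\frac{\gamma_1}{1-\gamma_0}\Big)<\frac{12}{\kappa^2}.$$

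(ii) Suppose that, for all large $j$, we have $v_j>0$, $|d_j|<\epsilon$, $0<T_j<L$ and
$$\xi_j=(1+d_j)\varphi+v_jg,\qquad\xi_j(T_j)=-d_{j+1},\qquad\dot\xi_j(T_j)=-v_{j+1}.\tag{8}$$
Then, for all large $j$, $(v_j,d_j,d_{j+1})\in\Omega$ and
$$T_j=\Theta(v_j,d_j,d_{j+1}),\qquad v_{j+1}=W(v_j,d_j,d_{j+1}).\tag{9}$$

In particular, (6a) gives $GH<1$.

**Theorem 1.** Under Assumption 1, there is $T^\star\in(1,L)$ such that $y^\star:=y_{T^\star}$ satisfies
$$y^\star>0\text{ on }[0,T^\star),\qquad y^\star(T^\star)=0,\qquad\dot y^\star(T^\star)<0.$$
Hence (1) has a periodic orbit with gap $T^\star$.

*Proof.* Write $y_T=a(\chi(\cdot,T)+\eta_T)$. By (5), $\eta_T(s)\ge-N(s)$ for $s\ge0$, and $|\eta_T(s)|\le H$ for $s\ge1$.

By Lemma 1, $\chi(\cdot,1)=(1-\chi(1,1))\varphi+\dot\chi(0,1)g$ with $\dot\chi(0,1)>0$. Evaluating at $s=1$ and using $\varphi(1)>1/2$ gives $\chi(1,1)>1/3$. Also $\chi(L,L)<-\epsilon$. So $y_T(T)$ vanishes at some $T^\star\in(1,L)$.

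Put $\eta^\star=\eta_{T^\star}$, $d^\star=\eta^\star(T^\star)$ and $v^\star=\dot\chi(0,T^\star)>0$. The constant sequence $(v^\star,d^\star,T^\star)$ satisfies (8), so $(v^\star,d^\star,d^\star)\in\Omega$. We have $y^\star(0)=1$, and we check the sign of $y^\star$ on three intervals.

For $0<s\le\tau$, use $y^\star(s)=r(s)+y^\star(T^\star)-y^\star(T^\star+s)$. Applying (5) to $f=r-r(\cdot+s)$ gives $y^\star(s)\ge\Psi_r(s)>0$.

For $\tau\le s\le1$, we have $d^\star\ge-N(s)$. Thus $y^\star(s)/a\ge(1-N(s))\cos s-N(s)>0$.

At a zero $s\in[1,T^\star]$ of $y^\star$, we have $|\chi(s,T^\star)|<\epsilon$. Lemma 2 then gives $\dot\chi(s,T^\star)\le-0.8\bar v$, whereas
$$|\dot\eta^\star(s)|\le\sum_{k\ge0}|\dot\rho(s+kT^\star)|\le H<\bar v/20.$$
So $\dot y^\star<0$ at every such zero, and $T^\star$ is the only one. ∎

## IV. Global asymptotic stability

Denote the orbit of Theorem 1 by
$$\mathcal A=\{(\sigma z_{T^\star}(s),\sigma):\ 0\le s\le T^\star,\ \sigma=\pm1\}.$$

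**Theorem 2.** Under Assumption 1, the following hold for (1).

1. The orbit $\mathcal A$ is locally exponentially stable.
2. Every solution with infinitely many jumps converges exponentially to $\mathcal A$, and along every other solution $x\to0$. In particular, $\mathcal A$ is the only periodic orbit.
3. The orbit $\mathcal A$ is global if and only if $A$ has no real eigenvalue and $(c^\top,A)$ is observable.

For one underdamped mass with law (2), Assumption 1 holds with $a=1$, $\rho=0$ and $\tau=0$, and the conditions in item 3 hold as well. By Remark 1, we recover Theorems 1 and 2 of [1], with exponential convergence.

To prepare the proof, fix a solution with infinitely many jumps, at times $t_0<t_1<\cdots$. Let $T_j=t_{j+1}-t_j$, and let $z_j$ be the state just before the jump at $t_j$. Iterating $z_{j+1}=e^{AT_j}(b-z_j)$ gives
$$e^{As}(b-z_j)=\sum_{k=0}^j(-1)^ke^{A(s+t_j-t_{j-k})}b+o(1),\tag{10}$$
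where $o(1)\to0$ as $j\to\infty$, uniformly in $s\ge0$. Define, for all $s\geq0$,
$$y_j(s)=c^\top e^{As}(b-z_j),\qquad\xi_j(s)=\sum_{k=0}^j(-1)^k\varphi(s+t_j-t_{j-k}),\qquad\eta_j=y_j/a-\xi_j.$$
Then $y_j\ge0$ on $[0,T_j]$, $y_j(T_j)=0$, and
$$\eta_j(s)=\sum_{k=0}^j(-1)^k\rho(s+t_j-t_{j-k})+o(1).\tag{11}$$
Set $d_{j+1}=\eta_j(T_j)$ and $v_{j+1}=-\dot\xi_j(T_j)$. Since $\xi_{j+1}(s)=\varphi(s)-\xi_j(s+T_j)$, relations (8) hold for $j\ge1$. The sequences $d_j$ and $v_j$ are bounded because the gaps are bounded below.

**Lemma 3.** Under Assumption 1, for all large $j$ we have $1<T_j<L$, $|d_j|<\epsilon$ and $v_j>0$.

*Proof of Theorem 2.*

**Item 1.** Let $z^\star=z_{T^\star}(T^\star)$ and $E=e^{AT^\star}$. By the positivity and transversality in Theorem 1, a solution starting at a small distance $\delta$ from $\mathcal A$ stays within $O(\delta)$ of $\mathcal A$ until its first jump. It must make this jump within $O(\delta)$ of $z^\star$. The return map $P(z)=e^{AT(z)}(b-z)$ on $\{c^\top z=0\}$, with $T(z)$ the next gap, is single-valued and smooth near $z^\star$. It therefore suffices to show that $DP(z^\star)$ has no eigenvalue $\mu$ with $|\mu|\ge1$.

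Suppose it has one, with complex eigenvector $u$. Then $c^\top u=0$ and
$$(\mu I+E)u=(DT(z^\star)u)\,Az^\star.$$
Since $\mu I+E$ is invertible, $DT(z^\star)u\ne0$ and $c^\top(\mu I+E)^{-1}Az^\star=0$. Expand the inverse in powers of $E$ and use $z^\star=\sum_{k\ge1}(-1)^{k-1}E^kb$. This gives $F_r=0$, where
$$F_f:=\sum_{k\ge1}(-1)^{k-1}\dot f(kT^\star)\sum_{i=1}^k\mu^{-i}.$$
Consequently
$$|\mu F_\varphi|=|\mu F_\rho|\le H.\tag{12}$$

Now take any real sequence $(\tilde T_j)_{j<0}$ uniformly close to $T^\star$. For $j\in\{-1,0\}$, put $S_{j,k}=\tilde T_{j-1}+\dots+\tilde T_{j-k}$ and
$$\tilde d_j=-\sum_{k\ge1}(-1)^{k-1}\varphi(S_{j,k}),\qquad\tilde v_j=\sum_{k\ge1}(-1)^{k-1}g(S_{j,k}).$$
These numbers are close to $d^\star,v^\star$ and satisfy (8) at $j=-1$. Hence they satisfy (9) at $j=-1$. Differentiate those two identities at the constant sequence, in the bounded direction $(\mu^{j+1})_{j<0}$, treating real and imaginary parts separately. We obtain
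$$\mu F_g=W_vF_g-(W_d+\mu W_{d'})F_\varphi,\qquad1=\Theta_vF_g-(\Theta_d+\mu\Theta_{d'})F_\varphi.$$
The first equation gives $|F_g|\le\gamma_1|\mu F_\varphi|/(1-\gamma_0)$. The second then gives $1\le G|\mu F_\varphi|$. With (12), this contradicts $GH<1$.

**Item 2.** With finitely many jumps, $x\to0$ because $A$ is Hurwitz. Otherwise, Lemmas 3 and 2 give (9) for large $j$. Let $\Delta_v,\Delta_d,\Delta_T$ be the upper limits of $|v_j-v^\star|$, $|d_j-d^\star|$, $|T_j-T^\star|$. All three are finite. The mean value theorem on the convex set $\Omega$ gives
$$\Delta_v\le\gamma_0\Delta_v+\gamma_1\Delta_d,\qquad\Delta_T\le\gamma_2(\Delta_v+2\Delta_d),$$
so $\Delta_T\le G\Delta_d$.

By (11),
$$d_j=\sum_{k=1}^j(-1)^{k-1}\rho(t_j-t_{j-k})+o(1),\qquad d^\star=\sum_{k\ge1}(-1)^{k-1}\rho(kT^\star).$$
The terms are dominated by a geometric series, uniformly in $j$. For fixed $k$ and large $j$, both $t_j-t_{j-k}$ and $kT^\star$ exceed $k$. Hence
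$$\limsup_j|\rho(t_j-t_{j-k})-\rho(kT^\star)|\le k\Delta_T\sup_{t\ge k}|\dot\rho(t)|.$$
Summing over $k$ gives $\Delta_d\le H\Delta_T$. Since $GH<1$, we get $T_j\to T^\star$, and (10) yields $z_j\to z^\star$. By item 1, the solution converges exponentially to $\mathcal A$. For a periodic solution, these limits force $T_j=T^\star$ and $z_j=z^\star$, which proves uniqueness.

**Item 3.** Suppose that $A$ has a real eigenvalue or that $(c^\top,A)$ is unobservable. Then some $z\ne0$ satisfies $c^\top e^{At}z\ge0$ for all $t\geq0$. The corresponding solution without jumps tends to zero, so no periodic orbit is global.

Conversely, assume both conditions in item 3 and let $z\ne0$. By observability, $c^\top e^{At}z\not\equiv0$. Its leading terms give
$$c^\top e^{At}z=t^pe^{\lambda_0t}(\Pi(t)+o(1))\qquad(t\to\infty),$$
where $\Pi$ is a nonzero real trigonometric sum. It has no constant term, because $A$ has no real eigenvalue. Being almost periodic with mean zero, $\Pi$ has a negative lower limit. Thus no solution can flow forever from $z\ne0$. Since $z\neq0$ after each jump, every solution with $x(0,0)\neq0$ jumps infinitely often, and item 2 applies. ∎

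## V. Reset laws for multi-body systems

### A. The zero-load law with separated modes

Suppose that the damping is classical, that is, $C$ is diagonal in a basis of mass-normalized modes of $(M,K)$. Let $\omega_i$ be the natural frequencies, and let the damping ratios $\zeta_i$ lie in $(0,1)$. Write $\varphi_i,\chi_i,\nu_i,L_i,\kappa_i$ for the objects of Section III with $\zeta=\zeta_i$. If $w_i$ are the modal coordinates of $w$, law (2) gives
$$r(t)=\sum_{i=1}^na_i\varphi_i(\omega_it),\qquad a_i=\frac{\omega_i^2w_i^2}{w^\top Kw},\qquad\sum_ia_i=1.$$
The number $a_i$ is the share of mode $i$ in the strain energy of the displacement $w$. We assume that all $a_i>0$. Then $(c^\top,A)$ is observable exactly when the pairs $(\omega_i,\zeta_i)$ are distinct.

Partition the modes into groups $I_1=\{1\},I_2,\dots,I_m$. Call the system *$\Lambda$-separated* if $\omega_{i'}\ge\Lambda\omega_i$ whenever $i'$ belongs to a later group than $i$. Define
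$$\alpha_k=\sum_{i\in I_1\cup\dots\cup I_{k-1}}a_i,\qquad\beta_k=\sum_{i\in I_k}\frac{2\kappa_i}{1-\kappa_i}\,a_i,$$
so that $\alpha_1=0$ and $\alpha_{m+1}=1$.

**Theorem 3.** In this setting, fix the shares $a_i$, the ratios $\zeta_i$ and the groups.

1. Suppose that $\beta_k<\alpha_k$ for all $k\ge2$. Then there is $\Lambda$ such that every $\Lambda$-separated system satisfies Assumption 1, and its unique periodic orbit has gap in $(1/\omega_1,L_1/\omega_1)$. The orbit is global if the pairs $(\omega_i,\zeta_i)$ are distinct.
2. Suppose that $\beta_k>\alpha_k$ for some $k\ge1$, and that $\sum_{i\in I_l}\kappa_ia_i<\alpha_l$ for all $l>k$. Then there are $\Lambda$ and $T_->0$ with the following property. Every $\Lambda$-separated system whose modes in $I_k$ have a common half period $L_i/\omega_i=\hat L$ has a periodic orbit with gap in $(T_-\hat L,\hat L)$.

If $\beta_k>\alpha_k$ for some $k\ge2$, the last such $k$ satisfies the inequalities in item 2. For large $\Lambda$, the resulting gap is less than $1/\omega_1$. The threshold in item 1 is therefore sharp.

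When each group is a single mode, the common half period is automatic. For all sufficiently separated frequencies, there is then a global orbit with gap above $1/\omega_1$ if
$$\frac{2\kappa_k}{1-\kappa_k}\,a_k<a_1+\dots+a_{k-1},\qquad k=2,\dots,n,\tag{13}$$
and there is no such global orbit if one of these inequalities is strictly reversed.

### B. Choice of the switching hyperplane

If $c$ is free, neither classical damping nor separation is needed.

**Theorem 4.** Let $M,C,K,w,\hat\theta$ be as in Section II. There is $c$ with $c^\top b=1$ for which (1) has a global periodic orbit if and only if every eigenvalue of $A$ is nonreal and has geometric multiplicity one. In that case, the set of such $c$ has nonempty interior in $\{c^\top b=1\}$.

*Proof.* An eigenvalue of geometric multiplicity at least two makes $(c^\top,A)$ unobservable for every $c$. Necessity now follows from the first paragraph of the proof of Theorem 2, item 3, which does not use Assumption 1.

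For sufficiency, let $p$ be the monic polynomial of least degree with $p(A)b=0$. Its roots are nonreal and stable, so in a suitable unit of time it has a factor $s^2+2\zeta s+1$ with $0<\zeta<1$. The vectors $A^kb$, $0\le k<\deg p$, are independent. Choose $c_0$ with $c_0^\top A^kb=\varphi^{(k)}(0)$ for these $k$. Both $c_0^\top e^{At}b$ and $\varphi$ are annihilated by $p(d/dt)$ and have the same initial data, so they coincide.

For $c$ near $c_0$ with $c^\top b=1$, Assumption 1 holds with $a=1$, $\tau=0$ and $\rho(t)=(c-c_0)^\top e^{At}b$. Since all eigenvalues are geometrically simple, the observability determinant is a nonzero homogeneous polynomial in $c$. It is therefore nonzero on an open dense subset of $\{c^\top b=1\}$. Theorem 2 completes the proof. ∎

For $n=1$, the condition in Theorem 4 is exactly the underdamping assumption of [1].

## VI. Examples

All examples are in the setting of Section V-A.

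*Strongly excited higher modes.* Let $\omega_1=1$, $0<\zeta_1\le0.15$ and $a_1\ge1/2$. Add any number of modes with $\zeta_i=1/2$ and distinct frequencies $\omega_i\ge14$. Take $a=a_1$, $\zeta=\zeta_1$ and $\tau=0$, so that $\epsilon>0.019$. For $i\geq2$ we have $\kappa_i=e^{-\pi/\sqrt3}<0.164$. Hence $N(0)<0.2$, which implies (6b). For $t\ge1$ we have $|\dot\rho(t)|\le(28/\sqrt3)e^{-7t}$, so
$$H\le\frac{28}{\sqrt3}\,\frac{e^{-7}}{(1-e^{-7})^2}<0.015.$$
The orbit is global, although the higher modes may hold half of the strain energy of $w$ and $\zeta_1$ may be arbitrarily small.

*Two modes.* Condition (13) reads $a_2<(1-\kappa_2)/(1+\kappa_2)$. For $\zeta_2=0.15$, the damping ratio used in the simulations of [1], this threshold is about $0.234$. If
$$\frac{1-\kappa_2}{1+\kappa_2}<a_2<\frac1{1+\kappa_2},$$
item 2 of Theorem 3 applies with both $k=1$ and $k=2$. Two periodic orbits then coexist for all large $\omega_2/\omega_1$.

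*One orbit for each mode.* Let $a_i=1/n$, and let all modes have the same overshoot $\kappa>(n-1)/(n+1)$. With one mode per group, item 2 applies for every $k$. All sufficiently separated systems thus have at least $n$ periodic orbits.

## VII. Conclusions and future research

The global theorem of [1] extends to any number of degrees of freedom under Assumption 1, observability and the absence of real eigenvalues. With the zero-load law, classical damping and widely separated underdamped modes, the obstruction is a fast mode that sustains its own oscillation, and (13) locates its onset. A different hyperplane removes it whenever the eigenvalues are nonreal and geometrically simple.

Assumption 1 is only a sufficient condition, and its constants have not been optimized. We have not treated equality in (13), nor the stability of the orbits in item 2 of Theorem 3. It also remains to combine several degrees of freedom with the nonlinearities allowed in [2].

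## Appendix

### A. Proof of Lemma 1

With $\lambda=-\zeta+\mathrm i\nu$, we have $\varphi(t)=\operatorname{Re}[(1-\mathrm i\zeta/\nu)e^{\lambda t}]$. Therefore
$$\chi(s,T)=\operatorname{Re}\frac{(1-\mathrm i\zeta/\nu)e^{\lambda s}}{1+e^{\lambda T}},$$
which gives the smooth extension and $\chi(0,0)=1/2$. The relations between the values at $s=0$ and $s=T$ follow from $\chi(s,T)+\chi(s+T,T)=\varphi(s)$. The value of $\chi(L,L)$ follows from $\varphi(kL)=(-\kappa)^k$.

For $0<T<L$, the closed form yields
$$\chi(0,T)-\frac12=\frac{\sinh\zeta T-(\zeta/\nu)\sin\nu T}{2(\cosh\zeta T+\cos\nu T)}>0,\qquad\dot\chi(0,T)=\frac{\sin\nu T}{2\nu(\cosh\zeta T+\cos\nu T)}>0.$$
Thus $\chi(0,T)>\chi(T,T)$ and $\dot\chi(T,T)<0$. The function $\chi(\cdot,T)$ solves (4), so its derivative has exactly one zero in $[0,T]$. It first increases and then decreases, which proves the last claim. ∎

### B. Proof of Lemma 2

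Along (4), the quantity $\xi^2+2\zeta\xi\dot\xi+\dot\xi^2$ is a constant multiple of $e^{-2\zeta t}$. So is the Wronskian of any two solutions. Note that $\epsilon\le\kappa/20\le\min\{1,\bar v\}/20$.

**Item (i).** Put $p=1+d\in(0.95,1.05)$. Since $\dot\xi(0)=v>0$, the function $\xi$ first increases and then decreases on $[0,L]$. Also $\xi(0)>\epsilon$ and $\xi(L)=-\kappa p<-\epsilon$. So $\Theta$ is unique, $\Theta<L$ and $W>0$. Smoothness follows from the implicit function theorem. On $[0,3/2]$ we have $\xi\ge0.95\cos(3/2)>\epsilon$, so $\Theta>3/2$.

The decay of the quadratic form gives
$$W^2+2\zeta d'W+d'^2=e^{-2\zeta\Theta}(v^2+2\zeta pv+p^2).\tag{14}$$
Hence $(W+\epsilon)^2\ge0.85^2\kappa^2(\bar v^2+1)=(0.85\bar v)^2$, and $W\ge0.8\bar v$. Since $|d'|\le e^{-\zeta\Theta}p$, identity (14) also forces $W\ge e^{-\zeta\Theta}v$.

Implicit differentiation gives
$$\Theta_v=\frac{g(\Theta)}W,\qquad\Theta_d=\frac{\varphi(\Theta)}W,\qquad\Theta_{d'}=\frac1W.$$
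Using $\ddot\xi(\Theta)=d'+2\zeta W$ and the Wronskians of $\dot\xi$ with $g$ and with $\varphi$, we obtain
$$W_v=\frac{e^{-2\zeta\Theta}v}W,\qquad W_d=\frac{e^{-2\zeta\Theta}(p+2\zeta v)}W,\qquad W_{d'}=-\frac{d'}W-2\zeta.$$
The required bounds therefore hold with
$$\gamma_0=e^{-3\zeta/2},\qquad\gamma_1=\frac{1.375}{\bar v}+4\zeta,\qquad\gamma_2=\frac{1.25}{\bar v}.$$

To estimate $G$, we first show that $(1-\kappa^2)/(1-\gamma_0)\le4.3$. For $\zeta\le0.2$, this follows from Bernoulli's inequality, since $\kappa^2=\gamma_0^{4\pi/(3\nu)}$ and $1<4\pi/(3\nu)<4.3$. For $\zeta\ge0.2$, it follows from $1-\gamma_0>1/4$. By concavity, $4\zeta/(1-\gamma_0)\le4/(1-e^{-3/2})<5.2$. Finally, $1/\bar v\le1/(2\kappa^2)$. Thus
$$G=\frac{1.25\cdot1.375}{\kappa^2}\,\frac{1-\kappa^2}{1-\gamma_0}+\frac{1.25}{\bar v}\Big(2+\frac{4\zeta}{1-\gamma_0}\Big)\le\frac{7.4+4.5}{\kappa^2}<\frac{12}{\kappa^2}.$$

**Item (ii).** Let $Q_j=v_j^2+2\zeta d_jv_j+d_j^2$. For large $j$, relations (8) give
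$$Q_{j+1}=e^{-2\zeta T_j}(Q_j+1+2d_j+2\zeta v_j)\ge\kappa^2(Q_j+0.9).$$
So $\liminf Q_j\ge0.9\bar v^2$. Since $v_j\ge\sqrt{Q_j}-\epsilon$, we get
$$\liminf v_j\ge(\sqrt{0.9}-0.05)\bar v>0.85\bar v.$$
Now (9) follows from the uniqueness in item (i). ∎

### C. Proof of Lemma 3

Let $\underline T=\liminf T_j\in(0,\infty]$. By (5) and (11),
$$\eta_j(s)\ge-N(s)-o(1)\quad(s\ge0),\qquad|\eta_j(s)|<\epsilon\quad(s\ge1,\ j\text{ large}).\tag{15}$$

*Step 1: $\underline T>\tau$.* Since $y_{j-1}(T_{j-1})=0$, we have
$$y_j(s)=r(s)+y_{j-1}(T_{j-1})-y_{j-1}(T_{j-1}+s).$$
Take $s=T_j$, insert (10), and apply (5) to $f=r-r(\cdot+T_j)$. This gives
$$0\ge r(T_j)-\int_{T_{j-1}}^\infty[\dot r(t)-\dot r(t+T_j)]_+\,dt-o(1).$$
If $\underline T\le\tau$, pass to a subsequence with $T_j\to\underline T$. Since $\liminf T_{j-1}\ge\underline T$, we get $\Psi_r(\underline T)\le0$, contrary to (6c).

*Step 2: $T_j<L$ and $v_{j+1}>0$ for large $j$.* Let $s_0=\min\{\underline T,1\}\in[\tau,1]$. By (15) and (6b),
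$$\liminf d_j\ge-N(s_0)>-1/2.\tag{16}$$
For large $j$, it follows that
$$\xi_j(0)>1/2>\xi_j(T_j),\qquad\xi_j(L)<-\kappa/2<-\epsilon.$$
On the other hand, $y_j\ge0$ and (15) give $\xi_j(s)>-\epsilon$ whenever $1\le s\le T_j$. Hence $T_j<L$.

Suppose that $\dot\xi_j(T_j)\ge0$. Since $\xi_j(T_j)<\xi_j(0)$, the derivative $\dot\xi_j$ changes from negative to positive at some $s_*\in(0,T_j]$. This is its only zero in $[0,L]$. Therefore $v_j<0$ and $\xi_j(s_*)<\xi_j(L)<-\epsilon$, which forces $s_*<1$. But
$$\dot\xi_j=-(1+d_j)g+v_j\dot g<0\quad\text{on }[0,1],$$
a contradiction. So $v_{j+1}>0$.

*Step 3: $\underline T>1$.* By Step 2 and (8), $-d_{j+1}\ge(1+d_j)\varphi(T_j)$ for large $j$. If $\underline T\le1$, take a subsequence with $T_j\to\underline T$ and use (16). We obtain
$$N(\underline T)\ge(1-N(\underline T))\cos\underline T,$$
contrary to (6b). Hence $T_j>1$ for large $j$, and (15) gives $|d_{j+1}|<\epsilon$. ∎

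### D. Proof of Theorem 3

Both items use the following estimate. Fix $k$, and let $J=I_{k+1}\cup\dots\cup I_m$. For $i\in J$, let $f_i\ge-u_i$ be continuous on $[0,\infty)$, with $f_i(0)=1$ and $\liminf_{s\to\infty}f_i(s)\ge0$. Let $\delta\in(0,1]$ satisfy $\delta\le\alpha_l-\sum_{i\in I_l}a_iu_i$ for all $l>k$. Then, for $\Lambda$ large, every $\Lambda$-separated system satisfies
$$\alpha_{k+1}+\sum_{i\in J}a_if_i(\omega_is)\ge\delta/2\qquad\text{for all }s\ge0.\tag{17}$$

To see this, choose $R>1$ such that all $f_i\ge1-\delta/2$ on $[0,1/R]$ and all $f_i\ge-\delta/2$ on $[R,\infty)$. Take $\Lambda\ge R^2$. Given $s$, let $I_l$ be the first group in $J$ that contains a mode with $\omega_is>1/R$. If there is none, the left side of (17) is at least $1-\delta/2$. Otherwise, all modes in groups after $I_l$ have $\omega_is\ge R$. The left side is then at least $\alpha_l-\sum_{i\in I_l}a_iu_i-\delta/2$. This proves (17).

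**Item 1.** Normalize $\omega_1=1$, and take $a=a_1$ and $\zeta=\zeta_1$. Let $f_i=\Psi_{\varphi_i}$, which is continuous with $f_i(0)=1$. We have
$$[\dot\varphi_i(t)-\dot\varphi_i(t+s)]_+\le[\dot\varphi_i(t)]_++[-\dot\varphi_i(t+s)]_+$$
and $\int_s^\infty[-\dot\varphi_i]_+=\varphi_i(s)+\int_s^\infty[\dot\varphi_i]_+$. Therefore
$$f_i(s)\ge-2\int_s^\infty[\dot\varphi_i]_+\ge-\frac{2\kappa_i}{1-\kappa_i}.$$
So (17) applies with $k=1$ and $u_i=2\kappa_i/(1-\kappa_i)$. By subadditivity of $[\cdot]_+$,
$$\Psi_r(s)\ge\sum_ia_if_i(\omega_is)\ge\delta/2-a_1(1-f_1(s)).$$
Thus (6c) holds for some $\tau\in(0,1]$ that does not depend on the frequencies. Moreover,
$$|\dot\rho(t)|\le\frac1{a_1}\sum_{i\ge2}\frac{a_i\omega_i}{\nu_i}e^{-\zeta_i\omega_it},\qquad\omega_i\ge\Lambda.$$
Hence $H$ and $N(\tau)$ tend to zero as $\Lambda\to\infty$, uniformly in the frequencies. Conditions (6a) and (6b) follow, and Theorems 1 and 2 apply.

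**Item 2.** Normalize $\hat L=1$, so that $\omega_i=L_i$ for $i\in I_k$. Define
$$Y(s,T)=\frac{\alpha_k}2+\sum_{i\in I_k}a_i\chi_i(L_is,L_iT).$$
By Lemma 1, $Y(0,0)=\alpha_{k+1}/2>0$ and $Y(1,1)=(\alpha_k-\beta_k)/2<0$. Choose $0<T_-<T_+<1$ with $Y(T_-,T_-)>0>Y(T_+,T_+)$.

Suppose that the claim fails along a sequence of systems with $\Lambda\to\infty$. The frequencies in the groups before $I_k$ tend to $0$, and those in $J$ tend to $\infty$. Since $y_T(s)=\sum_ia_i\chi_i(\omega_is,\omega_iT)$, Lemma 1 and the exponential decay of $\varphi_i$ give
$$y_T(s)=Y(s,T)+\sum_{i\in J}a_i\varphi_i(\omega_is)+o(1).\tag{18}$$
The error and its $s$-derivative tend to zero uniformly for $s\in[0,1]$ and $T\in[T_-,T_+]$. For each $s_0>0$, the sum over $J$ tends to zero in $C^1([s_0,1])$.

Far enough along the sequence, there is therefore $T\in(T_-,T_+)$ with $y_T(T)=0$. Pass to a subsequence with $T\to\bar T$. Then $Y(\bar T,\bar T)=0$, and Lemma 1 gives
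$$Y(\cdot,\bar T)>0\text{ on }[0,\bar T),\qquad\partial_sY(\bar T,\bar T)<0,\qquad Y(0,\bar T)=\alpha_{k+1}.$$
By the $C^1$ convergence, for each fixed $s_0>0$ we eventually have $y_T>0$ on $[s_0,T)$.

Now apply (17) with $f_i=\varphi_i$ and $u_i=\kappa_i$. Choose $s_0$ so that $Y(s,\bar T)\ge\alpha_{k+1}-\delta/4$ on $[0,s_0]$. Then (18) gives $y_T\ge\delta/4-o(1)>0$ on $[0,s_0]$. So (7) holds far enough along the subsequence, which is a contradiction. ∎
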